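\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{Information Without Time-Locking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The direct method estimates the information in a spike train from words of length $L$, starting at $n$ times in each of $m$ repeated trials. Vu, Yu and Kass showed that it need not estimate mutual information once joint stationarity fails. We give a formula for what it does estimate. The formula holds for every $m$, $n$ and $L$, assumes no stationarity, and lets the frames of the stimulus have different, bounded durations on each trial. It requires a causal, finite-valued response and conditionally i.i.d.\ trials. Its mean error is of order $\log L$ plus the information that a word shares with its past and its position.

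Suppose further that stimulus and response are stationary and ergodic frame by frame, and that the stimulus has sublinear predictive information. With unlimited trials, the usual limit of the estimate per time bin is then either the mutual information rate or zero. If the trials drift apart diffusively, the estimate per bin for long words is asymptotically at most half of the rate. After the words are regrouped by any time warp described by $n^\beta$ bits per trial, $0\le\beta<1$, its mean is at most the fraction $(1+\beta)/2$. Both fractions are attained. A minimum-entropy alignment of the words recovers the whole rate, from a number of trials that is exponential in $L$ but does not grow with $n$.
\end{abstract}

\section{Introduction}

The direct method \cite{Strong} measures how much a spike train says about a stimulus without looking at the stimulus. One stimulus is played many times, and the time since its onset stands in for it \cite{Brenner}. Vu, Yu and Kass \cite{VYK} proved that, as the number of trials grows, the estimate converges to a time-average of divergences. They identified this limit with mutual information under joint stationarity and ergodicity, and warned against doing so otherwise. They did not say how far apart the two quantities are, and they set aside the long words that are needed for an information rate.

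Joint stationarity fails when the statistics of the stimulus change over time. It also fails when the stimulus advances at a different pace on each trial, as it does when a bird sings or an animal runs along a track. Time since onset is then an increasingly poor stand-in. A common remedy is to warp the trials into register \cite{Williams,Cho}.

We give one formula for the direct estimate that covers both kinds of failure. For a causal, finite-valued response and frames of bounded duration, we show the following.
\begin{enumerate}
\item Stationarity can be dispensed with. Given time-locked trials and enough data, the mean estimate matches the mutual information whenever a word shares little information with its past and its position.
\item Time-locking cannot be dispensed with. Suppose that the experiment is stationary and ergodic frame by frame, that the stimulus has sublinear predictive information, and that trials are unlimited. Then the usual limit is all of the information or none of it. Under diffusive drift the best long words give exactly half, and the best warp with $n^\beta$ bits per trial gives exactly the fraction $(1+\beta)/2$.
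\item The method can be repaired without observing the stimulus or the pace, by aligning individual words.
\end{enumerate}

The minimax theory of entropy estimation \cite{JVHW,WuYang,HanEtAl} concerns sampling error. The loss in item 2 remains when sampling error is zero, so a better entropy estimator does not remove it. Our formula is closer to two classical results. Ornstein and Weiss \cite{OW} found the behavior of the empirical entropy of long words in a single stationary sequence. Wyner \cite{Wyner} and Han and Verd\'u \cite{HanVerdu} found how many independent codewords a mixture needs in order to imitate the output of a channel. Here the codewords are overlapping stretches of one stimulus, and their weights may depend on that stimulus. We handle this by ordering them in time and using causality in place of independence. Conditioning on the past is used in a related way for recurrence times in \cite{Kontoyiannis}. Our error term is a form of predictive information \cite{BNT}, which \cite{Sharan} used to control prediction from short windows. Logarithmic ceilings on measured information are also familiar \cite{McAllester}.

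We first recall the direct method and add a clock to its model. We then state the formula, derive its consequences for drifting and warped trials, and describe the repair. Proofs are in the appendix.

\section{The direct method with a variable clock}

The stimulus is a sequence of \emph{frames} $S=(S_i)_{i\in\mathbb{Z}}$ with values in a standard Borel space. It is drawn once, from an arbitrary law, and then frozen. A deterministic stimulus is a special case. Recording begins at frame $1$.

On a given trial each frame lasts between $1$ and $b$ time bins. In each bin the neuron emits a letter from an alphabet of size $q\ge2$. The letters emitted during frame $i$ form the \emph{piece} $Y_i$. The experimenter sees only the concatenation
\[
X_1X_2X_3\cdots=Y_1Y_2Y_3\cdots,
\]
with the boundaries erased. Channels of this form go back to Dobrushin \cite{Dobrushin}. The \emph{clock} $\tau_t$ is the number of the frame that contains bin $t$. The trials are \emph{time-locked} if $b=1$, so that $\tau_t=t$. A superscript $k$ marks trial $k$, and symbols without one refer to trial $1$.

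We make two assumptions throughout. The first is that of \cite{VYK}.
\begin{quote}
\emph{Repeated trials.} Given $S$, the sequences $Y^1,\ldots,Y^m$ are i.i.d.

\emph{Causality.} For every $i$, the pieces $Y_{\le i}$ are conditionally independent of $S$ given $S_{\le i}$.
\end{quote}
The durations may depend on the stimulus and on the spikes, and no mixing condition is imposed. Logarithms are to base 2, and $c$ denotes an absolute constant that may change from line to line.

\paragraph{The information estimate}
Let $R_t^k=(X_t^k,\ldots,X_{t+L-1}^k)$ be the word starting at time $t=1,\ldots,n$. Let $\hat P_t$ be the empirical distribution of $R_t^1,\ldots,R_t^m$, and let $\hat P$ be the average of $\hat P_t$ over $t$. Write $P_t$ and $\bar P$ for their conditional expectations given $S$. The direct estimate, and its limit as $m\to\infty$ \cite[Theorem 1]{VYK}, are
\begin{equation}\label{eq:direct}
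\hat I=\frac1{mn}\sum_{k=1}^m\sum_{t=1}^n\log\frac{\hat P_t(R_t^k)}{\hat P(R_t^k)}
\qquad\text{and}\qquad
\bar I=\frac1n\sum_{t=1}^nD(P_t\|\bar P).
\end{equation}
Both are in bits per word. The rate that they report is $\hat I/L$ or $\bar I/L$, to be compared with $I(S;X_1^n)/n$.

\section{Results}

Choose a time $U$ uniformly from $\{1,\ldots,n\}$, independently of everything else. Let $R=R_U$ be the word at that time and $T=\tau_U$ the frame. For a discrete random variable $V$, let $\lambda(V|\cG)=-\log P(V|\cG)$ be the surprisal of its realized value. We need the total, noise and clock surprisals,
\begin{equation}
\alpha=\lambda(R),\qquad \nu=\lambda(R|S,T),\qquad \gamma=\lambda(T|S,U).
\end{equation}
The difference $\iota=\alpha-\nu$ is the information carried by the word. The clock surprisal measures how poorly the time predicts the frame. It is zero for time-locked trials.

Let $\Pi=(U,T,S_{<T},Y_1,\ldots,Y_T)$ collect the position and the past of the word. Errors will be measured by
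\begin{equation}
\Delta=I(R;\Pi)+I(R;\Pi\,|\,S,T)+\log(2bL).
\end{equation}

This quantity can be small in experiments that are far from stationary. For example, let the stimulus be emitted by a Markov chain with $M$ hidden states, and let the neuron be a noisy machine with $M$ states that reads $S_i$ and emits $Y_i$. Let the transition rules of both switch among $M$ regimes, such as syllables and silences, on any fixed schedule with at most one switch in $L$ frames. Then $R$ depends on $\Pi$ only through the two states after frame $T$, the piece $Y_T$, the place of $U$ in that piece, and the schedule of the next $L$ frames. The same is true given $(S,T)$. Hence $\Delta=O(\log(ML)+b\log q)$.

Up to an error of order $\Delta$, the mean of $\iota$ is the mutual information per $L$ bins.

\begin{proposition}\label{pro:mi}
For all $n$ and $L$,
\[
\Big|E\iota-\frac Ln I(S;X_1^n)\Big|\le c\Big(\Delta+\frac{L^2\log q}{n}\Big).
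\]
\end{proposition}

\subsection{A formula for the estimate}

Our main theorem evaluates the two probabilities in each summand of (\ref{eq:direct}).

\begin{theorem}\label{thm:main}
Assume repeated trials and causality. For all $m,n,L\ge1$,
\begin{align}
E\,\big|-\log\hat P(R)-\min\{\alpha,\ \nu+\log n,\ \log mn\}\big|&\le c\Delta,\label{eq:total}\\
E\,\big|-\log\hat P_U(R)-\min\{\alpha,\ \nu+\gamma,\ \log m\}\big|&\le c\Delta.\label{eq:noise}
\end{align}
The same bounds hold for $\bar P$ and $P_U$ with $m=\infty$. In particular,
\begin{equation}\label{eq:formula}
E\,\Big|\,\bar I-E\big[\min\{\iota,\log n\}-\min\{\iota,\gamma\}\,\big|\,S\big]\Big|\le c\Delta .
\end{equation}
\end{theorem}

Each minimum compares three ways of describing a word. We can spell it out, we can name its frame and describe the noise, or we can point to it in the data. The theorem says that nothing does appreciably better than the best of these. Averaging the difference of (\ref{eq:total}) and (\ref{eq:noise}) over trials gives the plug-in divergence plot of \cite{VYK}, with a mean error that is at most $c\Delta$ on average over $t$.

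\begin{corollary}\label{cor:locked}
If the trials are time-locked and $m,n\ge q^L$, then
\[
\Big|\frac{E\hat I}{L}-\frac{I(S;X_1^n)}{n}\Big|\le\frac{c\Delta}{L}.
\]
\end{corollary}

In the switching example the error is $O(\log L/L)$ for fixed $M$ and $q$, whatever the schedule. The expectation includes the draw of the stimulus. The term $\Delta$ cannot be omitted: for a deterministic stimulus the mutual information is zero, while $\bar I$ can be of order $L$.

\subsection{The usual limit is all of the information or none of it}

To isolate the effect of the clock, we now suppose that it is the only source of non-stationarity.
\begin{quote}
\emph{Stationary frames.} The process $(S_i,Y_i)_{i\in\mathbb{Z}}$ is stationary and ergodic, and the predictive information $I(S_{\le0};S_1^N)$ of the stimulus is $o(N)$.
\end{quote}
The last condition holds for every finite-valued stationary stimulus and for every i.i.d.\ stimulus. Long-range dependence is allowed in the stimulus, the noise and the clock.

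\begin{proposition}\label{pro:aep}
With stationary frames, the limits $h=\lim H(X_1^n)/n$ and $h_0=\lim H(X_1^n|S)/n$ exist. As $L\to\infty$, uniformly in $n$,
\[
E|\alpha-Lh|+E|\nu-Lh_0|+\Delta=o(L).
\]
\end{proposition}

Thus $\cI=h-h_0$ is the mutual information rate, and in Theorem~\ref{thm:main} we may replace $\alpha$, $\nu$ and $\iota$ by $Lh$, $Lh_0$ and $L\cI$. For time-locked trials this gives
\begin{equation}
\hat I=\min\big\{\log n,\ L\cI+(Lh_0-\log m)_+\big\}+o(L)
\end{equation}
in mean, uniformly in $m$ and $n$. So $2^{Lh_0}$ trials of length $2^{L\cI}$ suffice.

For a general clock, say that the trials \emph{stay in step} if two of them are at the same frame a positive fraction of the time:
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^nP(\tau_t^1=\tau_t^2)>0 .
\]
This allows bounded jitter, and any variation of pace that is determined by the stimulus.

\begin{theorem}\label{thm:dichotomy}
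Assume stationary frames.
\begin{enumerate}
\item Let $\cI^*=\cI$ if the trials stay in step, and $\cI^*=0$ if they do not. Then
\[
\lim_{L\to\infty}\limsup_{n\to\infty}E\,\big|\bar I/L-\cI^*\big|=0 .
\]
\item Let $\kappa_n=H(T|S,U)/\log n$. Along any sequence with $n\to\infty$ and $L\to\infty$,
\[
E\bar I/L\le(1-\kappa_n)\,\cI+o(1).
\]
Equality holds if $\cI>0$ and $L\sim(\log n)/\cI$.
\end{enumerate}
\end{theorem}

Call the clock \emph{diffusive} if the duration of frame $i$ is not constant and is independent of $(S,Y_{<i})$. Such trials do not stay in step, $\kappa_n\to1/2$, and
\begin{equation}\label{eq:half}
\bar I=\min\{L\cI,\log n\}-\min\{L\cI,\tfrac12\log n\}+o(L)
\end{equation}
in mean, uniformly in $n$. The fraction one half does not depend on the stimulus, the neuron or the speed of the drift.

For example, let the frames be independent fair bits. Let $Y_i$ be a copy of $S_i$, followed with probability $\delta$ by an independent fair bit. Then $h=1$ and $h_0\le H_2(\delta)+\delta$, where $H_2$ is the binary entropy. With $\delta=0.001$ the response carries more than $0.98$ bits per bin. The usual limit of the direct method is zero, and the best long words give at most $0.5$.

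\subsection{How much can time warping recover?}

Suppose that each trial comes with a discrete \emph{warp parameter} $V$, and that the word at time $t$ is assigned the corrected time $f(S,V,t)$, an integer. The letters of the word are left unchanged. We place no restriction on $f$ or on how $V$ is chosen. In particular, $V$ may be supplied by an oracle who knows the stimulus, the whole trial and the true clock. If words are grouped by corrected time, and groups are weighted by their size, then the direct estimate with unlimited trials has mean $I(R;f(S,V,U)\,|\,S)$.

\begin{theorem}\label{thm:warp}
Assume stationary frames and a diffusive clock, and let $0\le\beta<1$. If $H(V|S)\le n^\beta$, then along any sequence with $n\to\infty$ and $L\to\infty$,
\[
\frac1L\,I\big(R;f(S,V,U)\,\big|\,S\big)\le\frac{1+\beta}{2}\,\cI+o(1).
\]
If $\cI>0$, equality is attained with $L\sim(\log n)/\cI$ by restarting the time count at evenly spaced frames.
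\end{theorem}

A shift, a linear stretch, or a piecewise linear warp with a bounded number of knots takes $O(\log n)$ bits when specified to the nearest bin. Asymptotically, none of these improves on one half. To recover the whole rate, a warp needs $n^{1-o(1)}$ bits.

\subsection{Aligning the words}

A warp with that much freedom could align noise. The following estimate has the freedom and is charged for using it. Its score is the minimum-entropy score of multiple sequence alignment \cite{Durbin}, applied to words.

Choose a phase $p\in\{1,\ldots,L\}$ and cut each trial into the non-overlapping words $R_p^k,R_{p+L}^k,\ldots$ that start by time $n$. Write the words of trial $k$, in order, into distinct cells of row $k$ of an $m\times n$ array, and leave the other cells blank. The \emph{score} of the array is the sum of the plug-in entropies of its $n$ columns, with the blank counted as a symbol. Minimizing over phases and placements, define
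\begin{equation}
\tilde H=\frac Ln\min(\text{score}),\qquad \tilde I=H(\hat P)-\tilde H .
\end{equation}
This uses only the spike trains.

Let $P^{(i)}$ be the law of $R$ given $S$ and $T=i$. An experimenter with unlimited trials and access to every clock would compute
\[
I^{\mathrm{or}}=\sum_iP(T=i|S)\,D(P^{(i)}\|\bar P).
\]
This is the time-averaged divergence of \cite{VYK}, with frames in place of times.

\begin{theorem}\label{thm:align}
Let $L\ge b$, $n\ge q^L$ and $m\ge q^{2L}$. For every clock the following hold.
\begin{enumerate}
\item $E|\tilde I-I^{\mathrm{or}}|\le c\,\{I(R;\Pi\,|\,S,T)+\log 2L\}$. This does not require causality.
\item $\big|E\tilde I/L-I(S;X_1^n)/n\big|\le c\Delta/L$.
\item With stationary frames, $E|\tilde I/L-\cI|\to0$ as $L\to\infty$, uniformly over such $m$ and $n$.
\end{enumerate}
\end{theorem}

The error in the first statement involves only the memory of the noise, so it is informative for deterministic stimuli too. The second statement is Corollary~\ref{cor:locked} without time-locking.

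\section{Discussion}

The assumption of joint stationarity and ergodicity bundles together two properties that the direct method uses. A word should not be predictable from its position and its past, and time should identify the frame. Theorem~\ref{thm:main} separates them. The first enters through the error $\Delta$, and it can hold while the statistics of the stimulus change repeatedly. The second enters the formula itself, through $\gamma$: each bit of uncertainty about the frame takes one bit from each word, until none is left.

The fractions in Theorems~\ref{thm:dichotomy} and~\ref{thm:warp} concern the estimate divided by $L$. The curve (\ref{eq:half}) is flat, then rises with the correct slope $\cI$ between $L=(\log n)/(2\cI)$ and $L=(\log n)/\cI$, and then is flat again. An extrapolation confined to that window would therefore find the right rate. However, the window depends on the unknown $\cI$, and by (\ref{eq:noise}) the plug-in noise entropy does not reach it with fewer than $n^{1/2-o(1)}$ trials. The aligned estimate needs a number of trials that depends only on the word length and the alphabet.

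The limiting fractions are approached on the scale of $\log n$, so for a short recording with slow drift it is Theorem~\ref{thm:main} that should be consulted. We have also assumed a finite alphabet, whereas \cite{VYK} allow a countable one. Finally, we give no efficient algorithm for the best alignment. An alignment found by a heuristic can only have a higher score, so it errs toward reporting less information.

\appendix
\section{Appendix}

\subsection{Surprisal under a mixture of frames}

If $\xi\ge0$ and $E\xi\le1$, then $E(\log\xi)_+\le E\log(1+\xi)\le1$. In particular, if $Q$ is a $\cG$-measurable sub-probability on the values of $V$, then
\begin{equation}\label{eq:lr}
E\big(\lambda(V|\cG)+\log Q(V)\big)_+\le1 .
\end{equation}
This is the standard likelihood ratio bound; see \cite{Barron}. For $\cG\subset\cH$ it gives
\begin{equation}\label{eq:nested}
E\big(\lambda(V|\cH)-\lambda(V|\cG)\big)_+\le1,\qquad
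E\big(\lambda(V|\cG)-\lambda(V|\cH)\big)_+\le I(V;\cH|\cG)+1 .
\end{equation}
Write $A\preceq B$ if $E(A-B)_+\le c\Delta$, and $A\approx B$ if both $A\preceq B$ and $B\preceq A$. These relations are transitive and respect sums and minima. We use these properties only a bounded number of times.

For a $\sigma$-field $\cC$, let $Q_i$ be the conditional law of $R$ given $\cC$ and the event $T\le i-L$. Set $Q_i=0$ where that event has conditional probability zero. Call $\cC$ \emph{admissible} if $Q_T$ is a function of $\Pi$.

A word that starts by frame $i-L$ ends before frame $i$. This gives two kinds of admissible $\sigma$-field. First, $\sigma(Y)$ is admissible, because $Q_i$ is then an empirical distribution of words in $Y_1\cdots Y_{i-1}$. Second, call any function $C$ of $(U,Y_1,\ldots,Y_T)$ a \emph{label}. For $\cC=\sigma(S,C)$ we have, on $\{C=x\}$,
\[
Q_i(w)=\frac{P(C=x,\ T\le i-L,\ R=w\,|\,S)}{P(C=x,\ T\le i-L\,|\,S)} .
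\]
Both events are determined by $U$ and $Y_1,\ldots,Y_{i-1}$. By causality the ratio is a function of $S_{<i}$, so $\sigma(S,C)$ is admissible.

\begin{lemma}\label{lem:order}
If $\cC$ is admissible, then $\lambda(R|\cC)\approx\min\{\alpha,\ \lambda(T,R|\cC)\}$.
\end{lemma}

\begin{proof}
We have $\lambda(R|\cC)\le\lambda(T,R|\cC)$, and $\lambda(R|\cC)\preceq\alpha$ by (\ref{eq:nested}).

For the converse, let $\pi$ be the law of $T$ given $(\cC,R)$, and put
\[
F=\sum_{i\le T}\pi(i),\qquad G=\frac1{\pi(T)}\sum_{T-L<i\le T}\pi(i).
\]
Since $F$ is a distribution function evaluated at a draw from that distribution, $P(F\le x)\le x$. Hence $E\log(1/F)\le\log e$. Also $G\ge1$, and $EG\le L$ because each $i$ lies in $L$ of the windows. Splitting the frames $i\le T$ into distant and recent ones gives
\[
F\,P(R|\cC)\le Q_T(R)+G\,P(T,R|\cC).
\]
Therefore
\[
\min\{-\log Q_T(R),\ \lambda(T,R|\cC)\}\le\lambda(R|\cC)+\log(2G/F).
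\]
The last term is nonnegative and has mean at most $\log(2eL)$. Finally $\alpha\preceq\lambda(R|\Pi)$ by (\ref{eq:nested}), and $\lambda(R|\Pi)\preceq-\log Q_T(R)$ by (\ref{eq:lr}) and admissibility.
\end{proof}

A label is a function of $\Pi$, so $\lambda(R|S,T,C)\approx\nu$ by (\ref{eq:nested}). The lemma therefore gives, for every label,
\begin{equation}\label{eq:label}
\lambda(R|S,C)\approx\min\{\alpha,\ \nu+\lambda(T|S,C)\}.
\end{equation}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $C=U$ in (\ref{eq:label}) gives (\ref{eq:noise}) for $m=\infty$. A frame contains at most $b$ bins, so $\lambda(T|S)\ge\log(n/b)$. Since $T\le n$, (\ref{eq:lr}) gives $\lambda(T|S)\preceq\log n$. Taking $C$ constant now gives (\ref{eq:total}) for $m=\infty$. Equation (\ref{eq:formula}) follows, because $\bar I=E[\lambda(R|S)-\lambda(R|S,U)\,|\,S]$.

Let $m$ be finite. We have $\hat P_U(R)\ge1/m$ and $\hat P(R)\ge1/(mn)$. By symmetry among the trials,
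\[
E\,\frac{\bar P(R)}{\hat P(R)}=E\sum_{w:\hat P(w)>0}\bar P(w)\le1,
\]
and likewise $E[P_U(R)/\hat P_U(R)]\le1$. Hence
\[
-\log\hat P(R)\preceq\min\{\lambda(R|S),\log mn\},\qquad
-\log\hat P_U(R)\preceq\min\{\lambda(R|S,U),\log m\}.
\]

In the other direction, condition on $(S,Y^1,U)$ and average over the other trials. The conditional mean of $\hat P_U(R)$ is at most $1/m+P_U(R)$, and that of $\hat P(R)$ is at most $P(R|Y^1)/m+\bar P(R)$. Hence
\begin{align*}
\min\{\lambda(R|S,U),\ \log m\}&\preceq-\log\hat P_U(R),\\
\min\{\lambda(R|S),\ \log m+\lambda(R|Y^1)\}&\preceq-\log\hat P(R).
\end{align*}
Since $\lambda(T,R|Y^1)\ge\log(n/b)$, Lemma~\ref{lem:order} gives $\min\{\alpha,\log n\}\preceq\lambda(R|Y^1)$. Substituting this and the formulas for $m=\infty$ proves (\ref{eq:total}) and (\ref{eq:noise}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:mi}]
Put $\epsilon=L^2(\log q)/n$. The chain rule gives
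\[
\sum_{t=1}^nH(R_t|X_1^{t-1})=\sum_{j=0}^{L-1}\big[H(X_1^{n+j})-H(X_1^j)\big],
\]
and each bracket is within $L\log q$ of $H(X_1^n)$. Since $\Pi$ determines $(U,X_1^{U-1})$,
\begin{equation}\label{eq:chain}
H(R|\Pi)-\epsilon\le\frac LnH(X_1^n)\le H(R)+\epsilon .
\end{equation}
The same holds conditionally on each value of $S$.

Given $S$ we need a sharper upper bound. For a phase $p$, describe $X_1^n$ by its first $p-1$ letters and the pairs $(\tau_t,R_t)$ for $t=p,p+L,\ldots\le n$. Each $\tau_t$ has at most $L+1$ possible values given the preceding ones. Summing the resulting entropy bounds over $p$ gives
\[
\frac LnH(X_1^n|S)\le H(R|S,T)+\log(L+1)+\epsilon .
\]
So $(L/n)H(X_1^n)$ is within $\Delta+\epsilon$ of $H(R)=E\alpha$, and $(L/n)H(X_1^n|S)$ is within $\Delta+\epsilon$ of $H(R|S,T)=E\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:locked}]
By (\ref{eq:lr}) and (\ref{eq:nested}), $\nu\preceq\alpha\preceq L\log q\le\min\{\log m,\log n\}$. Also $\nu\ge0$ and $\gamma=0$. So the minimum in (\ref{eq:total}) is $\approx\alpha$ and that in (\ref{eq:noise}) is $\approx\nu$, which gives $|E\hat I-E\iota|\le c\Delta$. Apply Proposition~\ref{pro:mi}, noting that $L^2(\log q)/q^L\le c$.
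\end{proof}

For the next three proofs, let $Z_N$ be the concatenation of $Y_1,\ldots,Y_N$, let $\Lambda_N$ be its length, and let $\mu=E\Lambda_1$. Let $J=U-\Lambda_{T-1}-1$ be the offset of $U$ in its frame. Distinct times give distinct pairs (frame, offset). So for nonnegative functions $\xi_{ij}$ of the stimulus and the trials,
\begin{equation}\label{eq:transfer}
E\xi_{TJ}\le\frac1n\sum_{i=1}^n\sum_{j=0}^{b-1}E\xi_{ij}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro:aep}]
We treat the two entropies together. Let $\cG$ be either the trivial $\sigma$-field or $\sigma(S)$, and let $\cG_i$ be generated by $\cG$, $S_{<i}$ and $Y_{\le i}$. By subadditivity, $\eta=\lim H(Z_N|\cG)/(\mu N)$ exists.

We first show that
\begin{equation}\label{eq:past}
I(Y_1^N;\cG_1|\cG)=o(N).
\end{equation}
Let $g=H(Y_1|S_{\le1},Y_{\le0})$. Causality gives $H(Y_1^N|S,Y_{\le0})=Ng$. Stationarity and martingale convergence give $H(Y_1^N|S_1^N)\le\sum_{i\le N}H(Y_i|S_1^i,Y_1^{i-1})=Ng+o(N)$. Thus $I(Y_1^N;S,Y_{\le0}|S_1^N)=o(N)$, and in particular $I(Y_1^N;Y_{\le0}|S)=o(N)$. By causality again,
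\[
I(Y_1^N;S_{\le0},Y_{\le0})\le I(S_1^N;S_{\le0})+I(Y_1^N;S,Y_{\le0}|S_1^N)=o(N).
\]
Revealing $Y_1$ adds a bounded amount, so (\ref{eq:past}) holds in both cases.

For $0\le j<b$, let $W_{ij}$ consist of letters $j+1,\ldots,j+L$ of $Y_iY_{i+1}\cdots$. Fix $j$ and write $W=W_{1j}$. We claim that
\begin{equation}\label{eq:aep}
E|\lambda(W|\cG)-L\eta|+E|\lambda(W|\cG_1)-L\eta|=o(L).
\end{equation}
Fix an integer $\ell$ and $\epsilon>0$, and let $N=\lceil(1+\epsilon)L/\mu\rceil$. Then $\Lambda_N\ge L+b$ with probability tending to one. Let $B_i$ be the concatenation of $Y_{i+1},\ldots,Y_{i+\ell}$. For $0\le p<\ell$, join independent strings that have the $\cG$-conditional laws of $Z_p$ and of the $B_i$ with $i\equiv p\pmod\ell$ and $0\le i<N$. Let $Q(w)$ be the probability that letters $j+1,\ldots,j+L$ of the result exist and equal $w$. When $\Lambda_N\ge L+b$, $Q(W)$ is at least the product of the probabilities of the realized strings. Applying (\ref{eq:lr}) and averaging over $p$,
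\[
\lambda(W|\cG)\le\frac1\ell\sum_{i=0}^{N-1}\lambda(B_i|\cG)+O_P(1).
\]
Apply the ergodic theorem, and then let $\ell\to\infty$ and $\epsilon\to0$. This shows that $(\lambda(W|\cG)/L-\eta)_+\to0$ in probability. The convergence also holds in mean, since $E(\lambda(W|\cG)-L\log q)_+\le1$. By (\ref{eq:nested}) the same is true with $\cG_1$ in place of $\cG$.

Now let $N=\lfloor L/\mu\rfloor$. The string $Z_N$ is determined by $W$, $\Lambda_N$, and at most $b+(\Lambda_N-L)_+$ further letters, whose expected number is $o(L)$. Together with (\ref{eq:past}) this gives
\[
H(W|\cG)\ge H(W|\cG_1)\ge H(Z_N|\cG_1)-o(L)=L\eta-o(L).
\]
These lower bounds on the means, with the bounds on the positive parts, prove (\ref{eq:aep}). Taking $j=0$ shows that $h$ and $h_0$ exist and are the two values of $\eta$.

It remains to pass to the random word $R=W_{TJ}$. Let $\lambda^+$ and $\lambda^-$ be $\lambda(W_{ij}|\cG)$ and $\lambda(W_{ij}|\cG_i)$, evaluated at $(i,j)=(T,J)$. By (\ref{eq:transfer}) and (\ref{eq:aep}), both are $L\eta+o(L)$ in mean, uniformly in $n$. Each $\tau_t$ is a stopping time for $(\cG_i)$, so $\lambda^-$ is the surprisal of $R$ given a $\sigma$-field that contains $\cG$ and $\Pi$. Hence $H(R|\cG,\Pi)\ge L\eta-o(L)$.

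Next apply (\ref{eq:lr}) to $Q(w)=b^{-1}\sum_jP(W_{ij}=w|\cG)$, evaluated at $i=T$. When $\cG$ is trivial this does not depend on $T$, and we get $E(\alpha-\lambda^+-\log b)_+\le1$. When $\cG=\sigma(S)$ we get the same bound for $\nu$. Since $E\alpha\ge H(R|\Pi)$ and $E\nu\ge H(R|S,\Pi)$, it follows that $E|\alpha-Lh|$ and $E|\nu-Lh_0|$ are $o(L)$. So are $I(R;\Pi)=E\alpha-H(R|\Pi)$ and $I(R;\Pi|S,T)=E\nu-H(R|S,\Pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
We begin with the second statement, for a general label $C$. Let $\gamma_C=\min\{\lambda(T|S,C),\log n\}$. By (\ref{eq:lr}) the truncation changes the mean by at most $1$. By (\ref{eq:label}), Theorem~\ref{thm:main} and Proposition~\ref{pro:aep},
\[
I(R;C|S)=\min\{L\cI,\log n\}-E\min\{L\cI,\gamma_C\}+o(L),
\]
uniformly in $n$ and $C$. Concavity gives $\min\{L\cI,x\}\ge(x/\log n)\min\{L\cI,\log n\}$ for $0\le x\le\log n$. Therefore
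\begin{equation}\label{eq:fraction}
\frac{I(R;C|S)}{L}\le\Big(1-\frac{H(T|S,C)}{\log n}\Big)\cI+o(1),
\end{equation}
with equality when $L\cI\sim\log n$. The second statement is the case $C=U$.

For the first statement, note that $\gamma$ does not depend on $L$. By (\ref{eq:formula}) and Proposition~\ref{pro:aep}, it suffices to show that $\gamma$ is tight in $n$ if the trials stay in step, and tends to infinity in probability if they do not. The latter is immediate from $E2^{-\gamma}=P(\tau_U^1=\tau_U^2)$.

Suppose that the trials stay in step. We use a classical argument for cocycles; see \cite{Schmidt}. Let $\theta$ be the shift of the stationary process $\omega=(S,Y^1,Y^2)$, and let $D_i=\Lambda_i^1-\Lambda_i^2$. The map $(\omega,x)\mapsto(\theta\omega,x+D_1)$ preserves the product of $P$ and counting measure on $\mathbb{Z}$. By the ergodic theorem for $\sigma$-finite measures,
\[
\Phi(\omega,x)=\lim_{N\to\infty}\frac1N\#\{i\le N:x+D_i=0\}
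\]
exists almost surely, and $\Phi(\theta\omega,x+D_1)=\Phi(\omega,x)$. Also $\sum_x\Phi(\omega,x)\le1$. On the invariant event $A=\{\Phi(\omega,\cdot)\not\equiv0\}$, let $\psi$ be the smallest maximizer of $\Phi(\omega,\cdot)$. Then $D_i=\psi\circ\theta^i-\psi$ on $A$.

If $\tau_t^1=\tau_t^2=i$, then $|D_i|<b$. Off $A$ such frames have density zero, so staying in step implies $P(A)>0$. The function $P(A|S,Y^1)$ is invariant, and $(S,Y^1)$ is ergodic, so this function equals the constant $P(A)$.

Let $T'=\tau_U^2$. Every frame lasts at least one bin, so $|T'-T|\le|D_T|+b$. By (\ref{eq:transfer}),
\[
P(A,\ |T'-T|>2M+b)\le(b+1)\,P(A,\ |\psi|>M).
\]
Put $G=P(|T'-T|\le2M+b\,|\,S,Y^1,U)$. By Markov's inequality, $P(G<P(A)/2)\to0$ as $M\to\infty$, uniformly in $n$. But $G$ is the mass that the law of $T$ given $(S,U)$ assigns to the window of radius $2M+b$ around $T$, and $2^{-\gamma}$ is the mass that it assigns to $T$. As in Lemma~\ref{lem:order}, $E[G2^\gamma]\le4M+2b+1$. Hence $\gamma$ is tight.
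\end{proof}

\begin{proof}[Proof of (\ref{eq:half}) and Theorem~\ref{thm:warp}]
A diffusive clock is a renewal process with bounded, non-constant increments, independent of $S$. So $\operatorname{Var}\tau_t=O(t)$. The event $\tau_t=i$ requires $i\ge t/b$ and $t\le\Lambda_i<t+b$. The local limit theorem therefore gives $\max_iP(\tau_t=i)=O(t^{-1/2})$, and the trials do not stay in step. An integer-valued variable with variance $v$ has entropy at most $\frac12\log(1+v)+c$. Hence $E\gamma\le\frac12\log n+O(1)$, while $\gamma\ge\frac12\log U-O(1)$. It follows that $E|\gamma-\frac12\log n|=O(1)$. With (\ref{eq:formula}) and Proposition~\ref{pro:aep}, this proves (\ref{eq:half}).

Divide the frames into segments of $K\le n$ frames, where $K\to\infty$. Let $\rho=\lfloor(T-1)/K\rfloor$ be the number of completed segments, and let $s=U-\Lambda_{\rho K}$ be the time since the last one. Consider the labels
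\[
C_1=(\rho,s),\qquad C_2=(U,Y_1,\ldots,Y_{\rho K}).
\]
Given $S$ and either label, $T-\rho K$ has the law of $\tau_s$ conditioned on $\tau_s\le K$. If $\epsilon K\le s\le(1-\epsilon)\mu K$, the conditioning event has probability tending to one. The variance and atom bounds above then show that this law has entropy $\frac12\log K+O_\epsilon(1)$. The expected number of bins in a segment with $s$ outside that range is $O(\epsilon K)+o(K)$, and at most $2n/K$ segments occur. So the remaining values of $s$ have probability $O(\epsilon)+o(1)$, and for them the entropy is at most $\log K$. Consequently
\begin{equation}\label{eq:segment}
H(T|S,C_1)=H(T|S,C_2)=\big(\tfrac12+o(1)\big)\log K .
\end{equation}

For attainment with $\beta>0$, take $K=\lceil n^{1-\beta}\log(bn)\rceil$ and $V=(\Lambda_{rK})_{1\le r\le n/K}$. Then $H(V)\le(n/K)\log(bK)\le n^\beta$ for large $n$, and $C_1$ is a function of $(V,U)$. Equality in (\ref{eq:fraction}), with (\ref{eq:segment}), gives the fraction $1-(1-\beta)/2$. For $\beta=0$ no restart is needed, by (\ref{eq:half}).

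For the upper bound, take $K=\lfloor n^{1-\beta}\rfloor$. Since $C_2$ contains $U$,
\[
I\big(R;f(S,V,U)\,\big|\,S\big)\le I(R;C_2|S)+I(R;V|S,C_2).
\]
By (\ref{eq:fraction}) and (\ref{eq:segment}), the first term is at most $L\cI(1+\beta)/2+o(L)$. We show that the second is $o(L)$.

Let $\cH_r=\sigma(S,Y_1,\ldots,Y_{rK})$, $\lambda_r=\lambda(V|\cH_r)$ and $d=1+\lceil L/K\rceil$. The law $P(V=\cdot\,|\cH_r)$, evaluated at $r=\rho$, is a function of $(S,C_2)$. Entropy is at most cross-entropy, so $H(V|S,C_2)\le E\lambda_\rho$. Given $U$, the index $\rho+d$ is a stopping time for $(\cH_r)$, and by that time both $C_2$ and $R$ are known. So $H(V|S,C_2,R)\ge E\lambda_{\rho+d}$.

Given $(S,Y,V)$, each of the at most $2n/K$ values of $\rho$ has probability at most $bK/n$. By (\ref{eq:nested}) and a telescoping sum,
\[
I(R;V|S,C_2)\le\frac{bK}{n}\sum_rE(\lambda_r-\lambda_{r+d})_+
\le\frac{bK}{n}\Big(d\,H(V|S)+\frac{2n}{K}\Big)\le4b+bLn^{\beta-1}.
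\]
This is $o(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
For the first statement we condition on the value of $S$ throughout. The hypotheses give $L^2(\log q)/n\le c$, $q^L\le\sqrt m$ and $L\le\log m$.

To bound $E\tilde H$ from above, choose the phase uniformly at random and put each selected word $R_t^k$ in column $\tau_t^k$. This placement is valid because $L\ge b$ and $\tau_t^k\le n$. A cell in column $i$ then holds $w$ with probability $(n/L)P(T=i,R=w)$. It is occupied with probability $p_i=(n/L)P(T=i)$, and the $p_i$ average to $1/L$. By concavity of entropy, the expected score is at most
\[
\sum_{i=1}^n\big[H_2(p_i)+p_iH(R|T=i)\big]\le nH_2(1/L)+\frac nLH(R|T).
\]
Hence $E\tilde H\le H(R|T)+\log(eL)$.

To bound it from below, note that the first $n$ letters of all the trials are determined by the optimal phase, the letters before that phase, and the optimal array. Each column has at most $(m+1)^{q^L+1}$ possible empirical distributions. At most $2^{mH}$ columns have a given empirical distribution of entropy $H$. Since the trials are i.i.d.,
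\[
mH(X_1^n)\le\log L+mL\log q+n(q^L+1)\log(m+1)+m\,E\min(\text{score}).
\]
Multiplying by $L/(mn)$ and using (\ref{eq:chain}) gives
\[
E\tilde H\ge H(R|\Pi)-c=H(R|T)-I(R;\Pi|T)-c .
\]

Next, $\hat P(w)$ is an average of $m$ i.i.d.\ variables in $[0,1]$, so its variance is at most $\bar P(w)/m$. The inequality $D\le\log(1+\chi^2)$ gives
\[
0\le H(\bar P)-EH(\hat P)=ED(\hat P\|\bar P)\le\log(1+q^L/m)\le1 .
\]
Replacing one trial changes $H(\hat P)$ by at most $(L\log q)/m+H_2(1/m)$. It changes $\tilde H$ by at most $LH_2(1/m)$, since we may keep the placement of the other rows. By the Efron--Stein inequality, the standard deviation of $\tilde I$ is at most $c\log^2(em)/\sqrt m\le c$. Since $I^{\mathrm{or}}=H(\bar P)-H(R|T)$, averaging over $S$ proves the first statement.

Finally, $I^{\mathrm{or}}=E[\lambda(R|S)-\nu\,|\,S]$. Because $\alpha\preceq L\log q\le\log n$, Theorem~\ref{thm:main} gives $\lambda(R|S)\approx\alpha$. So $E|\tilde I-E[\iota|S]|\le c\Delta$. The second and third statements now follow from Propositions~\ref{pro:mi} and~\ref{pro:aep}.
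\end{proof}

\end{document}
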